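\documentclass[a4paper,12pt]{article}
\usepackage{amssymb,amsmath,amsthm,enumerate}

\newcommand{\cpl}{{\sim}}
\newcommand{\R}{\mathcal{R}}

\newtheorem{theorem}{Theorem}
\newtheorem{property}{Property}
\newtheorem{lemma}[property]{Lemma}
\newtheorem{corollary}[property]{Corollary}
\newtheorem{definition}[property]{Definition}

\title{A symmetric Bayesian extension of countable Boolean algebras with unique
extension of strictly positive probabilities; application to Deterministic
Bayesian Logic}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{center}
$[x]y=y\iff[y]x=x$ \ --- \ \emph{Independence runs both ways.}
\end{center}

\begin{abstract}
A Bayesian algebra, in the sense of Dambreville, is a Boolean algebra closed under
a conditional operator $[x]y$. A probability on it is Bayesian if it obeys the
product rule $P(x\cap y)=P([x]y)P(x)$. We prove that every finite or countable
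Boolean algebra with more than four elements generates a Bayesian algebra to which
each strictly positive probability has \emph{exactly one} Bayesian extension. In
this algebra, the product rule alone fixes the probability of every nested compound
of conditionals, as a rational function of the strictly positive base probability.
All the real Bayesian probabilities of the algebra are described. Its logical
independence is moreover \emph{symmetric}, as the original axioms of Deterministic
Bayesian Logic require. Symmetry makes the product rule survive conditioning on any
event of positive probability, for a conditional which is definable from the
original one. On the other hand, symmetry is incompatible with countable unions: it
fails in every $\sigma$-complete Bayesian algebra with more than four elements.
\end{abstract}

\section{Introduction}
Stalnaker's thesis~\cite{stalnaker} says that a conditional probability is the
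probability of a conditional event. By Lewis' triviality~\cite{lewis}, such events
cannot be found inside the given algebra of events if they are to work for all its
probabilities. Dambreville~\cite{damb11} looks for them in an extension, and
introduces the following structure.

\begin{definition}[Bayesian algebra]
A Bayesian algebra is a Boolean algebra $(E,\cap,\cup,\cpl,\emptyset,\Omega)$ with
a binary operator $[\;]$ such that, for all $x,y\in E$:
\begin{description}
\item[Bool:] $z\mapsto[x]z$ is a Boolean endomorphism of $E$,\footnote{The word
used in~\cite{damb11} is ``automorphism''. It has to be read as ``endomorphism'',
since $[x]\cpl x=\emptyset$ for $x\ne\emptyset$.}
\item[Def:] if $\emptyset\neq x\subset y$, then $[x]y=\Omega$,
\item[Inf:] $x\cap[x]y=x\cap y$,
\item[Ind:] $[x][x]y=[\cpl x][x]y=[x]y$.
\end{description}
The event $y$ is \emph{logically independent} of $x$ if $[x]y=y$. We call $E$
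\emph{symmetric} if it also satisfies:
\begin{description}
\item[Sym:] if $[x]y=y$, then $[y]x=x$.
\end{description}
A finitely additive probability $P$ on $E$, with values in an ordered field, is
\emph{Bayesian} if
\begin{equation}\label{eq:product}
P(x\cap y)=P([x]y)\,P(x)\quad\mbox{for all }x,y\in E\,.
\end{equation}
\end{definition}

The main theorem of~\cite{damb11} states that any Boolean algebra embeds in a
Bayesian algebra on which each of its probabilities has a Bayesian extension. This
leaves two basic questions.

The first is whether the conditional can \emph{determine} probabilities. A calculus
of conditional events should give the probability of any compound, such as
$[x]y\cap[z]w$ or $[[x]y]z$, once the probability of the unconditional events is
known. Rule~(\ref{eq:product}) provides no formula for a conjunction of
conditionals, and the construction of~\cite{damb11} fills the gap by choosing a
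product formula. \emph{Is there a conditional, fixed before any probability is
given, for which~(\ref{eq:product}) leaves nothing to choose?}

The second question concerns independence. Probabilistic independence is symmetric,
and \textbf{Sym} was one of the original axioms of Deterministic Bayesian Logic
(DBL), namely axiom b5 of~\cite{damb04,damb07}. The model proposed there for this
axiom relies on a quotient which is not well defined (see section~\ref{sec:axiom}),
and the axiom is absent from~\cite{damb11}. \emph{Can logical independence be
symmetric without triviality?}

Both questions have a positive answer, in one and the same algebra.

\begin{theorem}[Symmetric extension with unique probabilities]\label{th:main}
Let $B$ be a finite or countable Boolean algebra with more than four elements.
There is a countable Bayesian algebra $E$, having $B$ as a Boolean subalgebra, with
the following properties.
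\begin{enumerate}[(a)]
\item $E$ is symmetric, and is generated from $B$ by the Boolean operations and
$[\;]$.
\item For every ordered field $\R$, every $\R$-valued probability $P$ on $B$ has an
$\R$-valued Bayesian extension to $E$.
\item If $P$ is strictly positive, this extension $\overline P$ is unique, and it
is strictly positive. For each $z\in E$, the value $\overline P(z)$ is a
subtraction-free rational function of finitely many values of $P$. This function
depends only on $z$.
\item The real Bayesian probabilities on $E$ are exactly the $\{0,1\}$-valued
probabilities and the pointwise limits of the extensions $\overline P$, with $P$
real and strictly positive.
\item If $B$ is finite, $E$ can be chosen so that the events $[x]y$, with
$x,y\in B$, generate the Boolean algebra of conditionals of~\cite{fgh}, and so that
each $\overline P$ restricts to the canonical probability of that algebra.
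\end{enumerate}
\end{theorem}

By (a), every element of $E$ is expressed by a nested conditional sentence over
$B$. Part (d) says that $E$ has no real Bayesian probability beyond the unavoidable
ones: on any Bayesian algebra, the $\{0,1\}$-valued probabilities are Bayesian, and
so are limits of Bayesian probabilities. Uniqueness is asserted for the
probability, once the operator is fixed. The operator itself depends on choices.

\paragraph{Lewis' triviality.}
Suppose that $P([x]y\mid z)=P(y\mid x\cap z)$ holds for $z=y$ and $z=\cpl y$, both
sides being defined. The law of total probability then gives $P([x]y)=P(y)$. So a
fixed conditional cannot keep satisfying~(\ref{eq:product}) under conditioning,
outside trivial cases~\cite{lewis,fitelson}. Symmetry provides a substitute. We
show in theorem~\ref{th:conditioning} that a Bayesian probability on a symmetric
algebra satisfies
\begin{equation}\label{eq:context}
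P\bigl(\,[[z]x]y\;\big|\;z\,\bigr)=P(y\mid x\cap z)
\quad\mbox{whenever }P(x\cap z)>0\,.
\end{equation}
The evidence $z$ is arbitrary here, and may itself contain conditionals. Symmetry
also has a triviality result of its own. By theorem~\ref{th:sigma}, a symmetric
Bayesian algebra with more than four elements is never closed under countable
unions. Hence the extension to measurable spaces, surmised in~\cite{damb11}, is
impossible for the original logic.

\paragraph{Earlier work.}
The standard probabilities for Boolean compounds of simple conditionals come from
the sequence models of van Fraassen~\cite{vf76} and of Goodman and
Nguyen~\cite{gn}. Flaminio, Godo and Hosni~\cite{fgh} give them a finite algebraic
form. McGee~\cite{mcgee} derives the probabilities of compounds from an additional
independence principle, in a language whose antecedents contain no conditional.
Models of the thesis with unrestricted nesting were given by van
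Fraassen~\cite{vf76} and by Bacon~\cite{bacon}, for logics which do not include
\textbf{Ind} or \textbf{Sym}. Bacon handles conditioning by indexing the
conditional with the evidence, and~(\ref{eq:context}) is a definable version of
this idea. In these models, the probabilities of compounds are supplied by the
construction. The closest result on uniqueness seems to be Hall's orthogonality
theorem~\cite{hall}: under mild assumptions, distinct probability measures which
satisfy the thesis for the same conditional are mutually singular. It does not say
that they differ on the unconditional events. We know of no earlier extension with
unrestricted nesting for which uniqueness as in (c) has been proved.

Our construction proceeds by finite approximations, in the manner of
model-theoretic forcing~\cite{hodges}. It uses twice the idea behind von Neumann's
fair coin~\cite{neumann}: the same steps, taken in two different orders, have the
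same probability.

Section~\ref{sec:proof} proves theorem~\ref{th:main}. Section~\ref{sec:logic}
applies it to DBL, and treats conditioning and measurable spaces.
Section~\ref{sec:conclusion} concludes. Two proofs are placed in the appendices.

\section{Proof of the main theorem}\label{sec:proof}
Section~\ref{sec:generic} builds the underlying Boolean algebra of $E$, with a
probability whose values are rational functions. Section~\ref{sec:partial} studies
finite approximations of the independence relation. Section~\ref{sec:algebra}
passes to the limit and determines the Bayesian probabilities.
Section~\ref{sec:main} collects the results.

\paragraph{Conventions.}
\begin{itemize}
\item Probabilities are finitely additive. $P$ is \emph{strictly positive} if
$P(x)>0$ for all $x\ne\emptyset$.
\item An event is \emph{proper} if it is neither $\emptyset$ nor $\Omega$. A union
of disjoint events is written $x+y$.
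\item Until corollary~\ref{cor:general}, $B$ is as in theorem~\ref{th:main}. We fix
a strictly positive rational-valued probability $Q_0$ on $B$. It exists because $B$
embeds in the free Boolean algebra on countably many generators.
\end{itemize}

\subsection{Generic probability}\label{sec:generic}
\subsubsection{Subtraction-free functions}
Consider the commutative $\mathbb{Q}$-algebra generated by symbols $p(x)$,
$x\in B$, subject to $p(\Omega)=1$ and $p(x+y)=p(x)+p(y)$. It is the directed
union, over the finite subalgebras of $B$, of the rings
$\mathbb{Q}[p_1,\dots,p_n]/(p_1+\dots+p_n-1)$, where the $p_i$ are the symbols of
the atoms. Hence it is an integral domain.

A \emph{positive polynomial} is a nonempty sum of products of symbols $p(x)$ with
$x\ne\emptyset$. It takes a positive value at every strictly positive probability
on $B$. In particular it is nonzero, as its value at $Q_0$ shows.

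\begin{definition}[subtraction-free functions]
$K$ is the set of quotients of two positive polynomials, in the field of fractions.
We write $g<h$ if $h-g\in K$, and we put $I=\{g:0\le g\le1\}$.
\end{definition}

The set $K$ is a multiplicative group, is closed under addition, and contains the
positive rationals. Thus $<$ is a strict partial order. The set $I$ is closed under
products, since $1-gh=(1-g)+g(1-h)$. Every strictly positive $\R$-valued
probability $P$ on $B$ defines an evaluation $g\mapsto g(P)$, from $K$ to the
positive elements of $\R$, which preserves sums and products.

\subsubsection{Boolean algebra with generic partitions}
\begin{definition}[mass]
A mass on a Boolean algebra is an additive mapping $m$ into $K\cup\{0\}$ such that
$m(\Omega)=1$, and $m(x)\ne0$ for $x\ne\emptyset$. Events $x,u$ are
\emph{$m$-independent} if $m(x\cap u)=m(x)m(u)$.
\end{definition}

For a mass, as for a probability, the independence of $x$ and $u$ is equivalent to
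\begin{equation}\label{eq:odds}
m(u\cap x)\,m(\cpl x)=m(u\setminus x)\,m(x)\,.
\end{equation}
The events which are $m$-independent of $x$ are closed under disjoint unions and
under differences of nested events. Two disjoint nonempty events are never
$m$-independent.

Let $C\supset B$ be a finite or countable Boolean algebra with a mass extending
$p$. One may take $C=B$, except for part (e) of the theorem. Choose a sequence of
finite Boolean algebras $G_1,G_2,\dots$ with masses, such that every finite list of
elements of $K$ with sum $1$ occurs infinitely often as the list of the masses of
the atoms. Let $E$ be the free product of $C$ and all the $G_i$, and let $m$ be the
product mass. The algebra $E$ is countable.

\begin{property}[generic partition]\label{pr:partition}
Let $F$ be a finite subalgebra of $E$, let $w\in F$ be nonempty, and let
$g_1,\dots,g_k\in K$ have sum $m(w)$. There is a partition $w=w_1+\dots+w_k$ with
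$m(w_i)=g_i$ and the following property. If $e\cap w$ is a nonempty union of some,
but not all, of the $w_i$, then $e\notin F$.
\end{property}
\begin{proof}
$F$ lies in the product of $C$ and finitely many of the $G_i$. Take another factor
whose atoms have masses $g_i/m(w)$, and intersect these atoms with $w$. An element
of $F$ which meets $w$ then meets every $w_i$.
\end{proof}

Such a partition is called \emph{generic over $F$}. In particular, the range of $m$
is $I$, and an event $w$ has a subevent of any mass $g$ with $0\le g\le m(w)$.

\subsection{Partial independence}\label{sec:partial}
\subsubsection{Definition}
\begin{definition}[partial independence]
A partial independence is a symmetric relation $\perp$ on $E$ such that:
\begin{itemize}
\item $x^\perp=\{u:x\perp u\}$ is a Boolean subalgebra of $E$, for all $x$,
\item related events are $m$-independent,
\item only finitely many pairs of proper events are related.
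\end{itemize}
A proper event $x$ is \emph{fresh} if $x^\perp=\{\emptyset,\Omega\}$, and is
\emph{used} otherwise.
\end{definition}

There are finitely many used events. By symmetry, $(\cpl x)^\perp=x^\perp$. The
least partial independence relates $\emptyset$ and $\Omega$ to all events, and has
no other pairs.

Let $x$ be proper. The Boolean morphism $u\mapsto u\cap x$ is injective on
$x^\perp$, because $m(u\cap x)=m(u)m(x)$. So, given $y$, there is at most one
$u\in x^\perp$ with $u\cap x=y\cap x$. When it exists, we denote it by $[x]y$ and
say that $[x]y$ is \emph{defined}. Its value does not change when $\perp$ is
extended to a larger partial independence.

\begin{lemma}[adjunction]\label{lem:adjoin}
Let $\perp$ be a partial independence, $x$ a proper event, and $A\supset x^\perp$ a
finite subalgebra. Assume that the elements of $A$ are $m$-independent of $x$, and
that those of $A\setminus x^\perp$ are fresh. Relate $x$ and $\cpl x$ to all the
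elements of $A$, in both directions. The result is a partial independence. The only
events which can become used are $x$, $\cpl x$ and the elements of
$A\setminus x^\perp$.
\end{lemma}
\begin{proof}
Neither $x$ nor $\cpl x$ is in $A$, since they are not $m$-independent of $x$. For
the new relation, the set of events related to $x$, or to $\cpl x$, is $A$. The set
of events related to an element of $A\setminus x^\perp$ is
$\{\emptyset,\Omega,x,\cpl x\}$. The other sets are unchanged. All of them are
subalgebras.
\end{proof}

\subsubsection{Three extension steps}
In the next three lemmas, $\perp$ is any partial independence, and ``extension''
means extension to a partial independence. The first step defines a conditional.

\begin{lemma}[conditional step]\label{lem:conditional}
Let $x$ be proper and $y\in E$. One application of lemma~\ref{lem:adjoin} to $x$
gives an extension in which $[x]y$ is defined.
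\end{lemma}
\begin{proof}
Let $F$ be a finite subalgebra containing $x$, $y$ and the used events. It contains
$x^\perp$. For each atom $\gamma$ of $x^\perp$, we choose
$v_\gamma\subset\gamma\setminus x$ with
\[
m(v_\gamma)=m(\gamma\cap x\cap y)\,m(\cpl x)/m(x)\,.
\]
If $\gamma\cap x\cap y=\emptyset$, take $v_\gamma=\emptyset$. If
$\gamma\cap x\subset y$, take $v_\gamma=\gamma\setminus x$. In the remaining case,
take for $v_\gamma$ one piece of a partition of $\gamma\setminus x$ into two
pieces, generic over $F$. This is possible, the other piece having mass
$m((\gamma\cap x)\setminus y)\,m(\cpl x)/m(x)$.

Put $u=(x\cap y)\cup\bigcup_\gamma v_\gamma$, and let $A$ be the subalgebra
generated by $x^\perp$ and $u$. By~(\ref{eq:odds}), each $\gamma\cap u$ is
$m$-independent of $x$. So is $\gamma\setminus u$, and so is every element of $A$.
An element of $A\setminus x^\perp$ has trace $\gamma\cap u$ or $\gamma\setminus u$
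on some atom $\gamma$ falling in the remaining case. By genericity it is not in
$F$, so it is fresh. Lemma~\ref{lem:adjoin} applies, and then $[x]y=u$.
\end{proof}

The second step forces two events of equal mass to have equal probability. It is
the source of uniqueness.

\begin{lemma}[equalizing step]\label{lem:equalize}
Let $z,z',s$ be disjoint nonempty events with $m(z)=m(z')<\frac18$ and
$m(s)<\frac18$. There is an extension of $\perp$ with the following property. If
$P$ is a probability on $E$, with values in an ordered field, for which all related
events are independent, then
\[
P(s)>0\quad\mbox{implies}\quad P(z)=P(z')\,.
\]
\end{lemma}
\begin{proof}
Put $\mu=m(z)$. Let $F$ be a finite subalgebra containing $z,z',s$ and the used
events. Partition $\cpl(z+z'+s)$, generically over $F$, into seven pieces with
masses
\[
\begin{array}{ll}
m(w_1)=m(w_2)=m(w_3)=\mu\,,\qquad& m(r_0)=\frac14-2\mu\,,\\[4pt]
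m(r_1)=m(r_2)=\frac14-\mu\,,& m(r_3)=\frac14-\mu-m(s)\,.
\end{array}
\]
These masses are in $K$, and their sum is $1-2\mu-m(s)$. Define $x$ and $y$ by the
following table, each cell of which has mass $\frac14$:
\[
\begin{array}{c|c|c}
 & \cpl y & y\\\hline
\cpl x & z+z'+r_0 & w_2+r_2\\\hline
x & w_1+r_1 & w_3+r_3+s
\end{array}
\]
Let $A$ be the subalgebra generated by the disjoint events $z+w_1$ and $w_2+w_3$.
Let $A'$ be the subalgebra generated by the disjoint events $z'+w_2$ and $w_1+w_3$.
By~(\ref{eq:odds}), the elements of $A$ are $m$-independent of $x$, and those of
$A'$ are $m$-independent of $y$. The eight events
\[
\begin{array}{llll}
x\,,\quad& z+w_1\,,\quad& w_2+w_3\,,\quad& z+w_1+w_2+w_3\,,\\
y\,,& z'+w_2\,,& w_1+w_3\,,& z'+w_1+w_2+w_3
\end{array}
\]
are distinct. They all miss $r_0$, so none is the complement of another. By
genericity they are outside $F$, hence fresh. We can therefore apply
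lemma~\ref{lem:adjoin} to $(x,A)$, and then to $(y,A')$.

Let $P$ be as in the statement. Writing~(\ref{eq:odds}) for $P$, we get
\[
\begin{array}{ll}
P(w_1)P(\cpl x)=P(z)P(x)\,,\qquad& P(w_3)P(\cpl y)=P(w_1)P(y)\,,\\[3pt]
P(w_2)P(\cpl y)=P(z')P(y)\,,& P(w_3)P(\cpl x)=P(w_2)P(x)\,.
\end{array}
\]
The two lines give
\[
P(z)P(x)P(y)=P(w_3)P(\cpl x)P(\cpl y)=P(z')P(x)P(y)\,.
\]
If $P(s)>0$, then $P(x)P(y)>0$, because $s\subset x\cap y$.
\end{proof}

The third step expresses an event of $E$ by a conditional sentence over $B$.

\begin{lemma}[naming step]\label{lem:name}
Let $\Omega=a+b+c$, with $a,b,c$ nonempty events of $B$. Let $z\in E$ be such that
$z\subset c$ and $m(z)=m(c)/2$. There is an extension of $\perp$ in which $z$ is
obtained from $a,b,c$ by Boolean operations and defined conditionals.
\end{lemma}
\begin{proof}
For $x\in\{a,b,c\}$ and $v\subset\cpl x$, put $T_xv=x\cap[\cpl x]v$, when this
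conditional is defined. Then
\[
T_xv\subset x\,,\qquad m(T_xv)=m(v)\,m(x)/m(\cpl x)\,.
\]
Moreover $T_x$ sends disjoint events to disjoint events, because
$u\mapsto u\setminus x$ is injective on $x^\perp$. Consider the expressions
\[
s_n=(T_aT_b)^n\,T_aT_bT_c\,a\,,\qquad t_n=(T_aT_b)^n\,T_aT_cT_b\,a\,.
\]
In any extension in which they are defined, $s_n$ and $t_n$ are nonempty subevents
of $a$ with the same mass. They are disjoint, since $T_bT_ca\subset b$ and
$T_cT_ba\subset c$. Their mass does not depend on the extension. When $n$ increases
by one, it is multiplied by $m(a)m(b)/(m(\cpl a)m(\cpl b))$. This factor is less
than $1$, since $m(\cpl a)m(\cpl b)-m(a)m(b)=m(c)$. So we can fix $n$ such that the
mass of $s_n+t_n$ differs from $m(a)$, and from the mass of every event used by
$\perp$.

Apply lemma~\ref{lem:conditional} finitely many times, with antecedents
$\cpl a,\cpl b,\cpl c$, so that $s_n$ and $t_n$ become defined. Put $e=s_n+t_n$. An
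event which has just become used is one of $a,b,c$, or a complement of one of them,
or is $m$-independent of one of them. Now $\emptyset\ne e\subsetneq a$, so $e$ is
of none of these kinds. By the choice of $n$, it was not used before. Hence $e$ is
fresh.

Let $F$ be a finite subalgebra containing $c,z,s_n,t_n$ and the events now used.
The event $\cpl(e+c)$ contains $b$, so it is nonempty. Partition it, generically
over $F$, into two pieces $d_1,d_2$ of equal mass. Then $u=s_n+z+d_1$ is fresh. It
contains half of the mass of $e$ and half of the mass of $\cpl e$, so it is
$m$-independent of $e$. Apply lemma~\ref{lem:adjoin} to $e$ and
$\{\emptyset,\Omega,u,\cpl u\}$. We obtain $[e]s_n=u$, and $z=c\cap[e]s_n$.
\end{proof}

\subsection{Bayesian algebra}\label{sec:algebra}
\subsubsection{Construction}
\paragraph{Initial construction.}
For parts (a) to (d) of the theorem, take $C=B$, and let $\perp_0$ be the least
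partial independence.

For part (e), let $B$ have $n$ atoms. Take for $C$ the algebra of all sets of
orderings $(i_1,\dots,i_n)$ of these atoms, an ordering having mass
\begin{equation}\label{eq:ordering}
\prod_{k=1}^n\frac{p(i_k)}{p(i_k)+\dots+p(i_n)}\,.
\end{equation}
An event $x\in B$ is identified with the set of orderings whose first atom lies in
$x$. This is the Boolean algebra of conditionals of~\cite{fgh}, with its canonical
probability. The conditional event ``$y$ given $x$'' is the set of orderings in
which the first atom from $x$ lies in $y$. We take for $\perp_0$ the relation
provided by the following property, which is proved in appendix~\ref{app:initial}.

\begin{property}[first-degree conditionals]\label{pr:initial}
For this choice of $C$, there is a partial independence in which $[x]y$ is defined
and equal to ``$y$ given $x$'', for all $x,y\in B$ with $x$ proper.
\end{property}

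\paragraph{Inductive construction.}
Since $B$ has more than four elements, we can fix a partition of $\Omega$ into
three nonempty events of $B$. List the following tasks in a single sequence:
\begin{itemize}
\item all the pairs $(x,y)$ of lemma~\ref{lem:conditional},
\item all the triples $(z,z',s)$ of lemma~\ref{lem:equalize},
\item all the events $z$ of lemma~\ref{lem:name}, each of the three fixed events
playing in turn the role of $c$.
\end{itemize}
Let $\perp_k$ be an extension of $\perp_{k-1}$ which performs the $k$-th task. From
now on, $\perp$ is the union of the relations $\perp_k$. The conditional $[x]y$ is
thus defined for all proper $x$ and all $y$. Put $[\emptyset]y=[\Omega]y=y$.

\begin{property}[algebraic extension]\label{pr:algebra}
$E$ is a symmetric Bayesian algebra generated by $B$, and
$m(x\cap y)=m([x]y)m(x)$ for all $x,y\in E$.
\end{property}
\begin{proof}
The relation $\perp$ is symmetric, related events are $m$-independent, and each
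$x^\perp$ is a subalgebra. For proper $x$, the mapping $u\mapsto u\cap x$ is now an
isomorphism from $x^\perp$ onto the algebra of subevents of $x$. The event $[x]y$
is the preimage of $y\cap x$. This gives \textbf{Bool}, \textbf{Def}, \textbf{Inf}
and the formula for $m$. Axiom \textbf{Ind} follows from
$[x]y\in x^\perp=(\cpl x)^\perp$. All these facts are immediate for
$x\in\{\emptyset,\Omega\}$. For every $x$, the equation $[x]y=y$ is equivalent to
$x\perp y$, whence \textbf{Sym}.

Let $c$ be one of the three fixed events. By the naming steps, every subevent of
$c$ of mass $m(c)/2$ is generated by $B$. Let $\emptyset\ne z\subsetneq c$. Write
$z=z_1+z_2$ and $c\setminus z=y_1+y_2$, with $m(z_1)=m(z_2)$ and $m(y_1)=m(y_2)$.
Each $z_i+y_j$ has mass $m(c)/2$, and $z_i=(z_i+y_1)\cap(z_i+y_2)$. So $z$ is
generated by $B$. Every event of $E$ is the union of its traces on the three fixed
events.
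\end{proof}

\subsubsection{Probability extension}
\begin{property}[existence]\label{pr:existence}
If $P$ is a strictly positive $\R$-valued probability on $B$, then
$\overline P(z)=m(z)(P)$ defines a strictly positive Bayesian extension of $P$.
Every $\R$-valued probability on $B$ has an $\R$-valued Bayesian extension.
\end{property}
\begin{proof}
The first assertion follows from property~\ref{pr:algebra} by evaluation at $P$.
For the second, we use an infinitesimal perturbation, as in~\cite{damb11}. Order
the field $\R(\varepsilon)$ so that $\varepsilon$ is positive and smaller than
every positive element of $\R$. The probability
$P_\varepsilon=(1-\varepsilon)P+\varepsilon Q_0$ is strictly positive. The values
of $\overline{P_\varepsilon}$ lie between $0$ and $1$, so they have no pole at
$\varepsilon=0$. Setting $\varepsilon=0$ preserves sums, products and
non-negativity. This yields a Bayesian extension of $P$.
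\end{proof}

\begin{lemma}[Main lemma]\label{lem:main}
Let $P$ be an $\R$-valued Bayesian probability on $E$ which is not
$\{0,1\}$-valued. Then $P=\chi\circ m$ for a mapping $\chi:I\to\R$. For all
$g,h\in I$, this mapping satisfies
\[
\chi(gh)=\chi(g)\chi(h)\,,\qquad\mbox{and}\qquad
\chi(g+h)=\chi(g)+\chi(h)\ \mbox{ if }g+h\in I\,.
\]
\end{lemma}
\begin{proof}
If $x\perp u$, then $[x]u=u$, so $x$ and $u$ are independent for $P$. The
conclusions of all the equalizing steps therefore hold for $P$.

Let $z,z'$ be disjoint nonempty events with $m(z)=m(z')<\frac18$. We first show
that
\begin{equation}\label{eq:small}
P(z+z')<1\quad\mbox{implies}\quad P(z)=P(z')\,.
\end{equation}
Cut $\cpl(z+z')$ into nine pieces of equal mass. This mass is less than $\frac18$,
and one of the pieces, $s$, has $P(s)>0$. The equalizing step for $(z,z',s)$
gives~(\ref{eq:small}).

Next, suppose that $P(z+z')=1$. Let $v$ be a nonempty subevent of $z$ or of $z'$.
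Since $m(v)\le m(z)<1-2m(z)$, there is $v'\subset\cpl(z+z')$ with $m(v')=m(v)$. We
have $P(v')=0$. If $P(v)<1$, then~(\ref{eq:small}), applied to $v,v'$, gives
$P(v)=0$. Thus $P(v)\in\{0,1\}$. Since $P(e)=P(e\cap z)+P(e\cap z')$ for all $e$,
the probability $P$ is $\{0,1\}$-valued. This is excluded, so $P(z)=P(z')$ in all
cases.

Now let $z,z'$ be any events of equal mass. The disjoint events $z\setminus z'$ and
$z'\setminus z$ have equal mass. If they are nonempty, cut each of them into nine
pieces of equal mass, and compare the pieces in pairs. It follows that
$P(z)=P(z')$. Since the range of $m$ is $I$, the mapping $\chi$ is well defined.

If $g,h,g+h\in I$, there are disjoint events of masses $g$ and $h$. This gives
additivity. If $g,h\in I$ and $g\ne0$, take $y\subset x$ with $m(x)=g$ and
$m(y)=gh$. Then $m([x]y)=h$, and~(\ref{eq:product}) reads
$\chi(gh)=\chi(h)\chi(g)$. The case $g=0$ is trivial.
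\end{proof}

\begin{property}[uniqueness]\label{pr:unique}
If $P$ is a strictly positive $\R$-valued probability on $B$, then $\overline P$ is
its only $\R$-valued Bayesian extension to $E$.
\end{property}
\begin{proof}
A Bayesian extension of $P$ is not $\{0,1\}$-valued, so it has the form
$\chi\circ m$. We have $\chi(p(x))=P(x)$ for $x\in B$, and $\chi(1/N)=1/N$ by
additivity. Let $g\in I$ be nonzero, and write $g=f_1/f_2$ with positive
polynomials $f_1,f_2$. Let $N$ be an integer which bounds their numbers of terms.
Then $f_i/N$ and its partial sums are in $I$, and the main lemma gives
$\chi(f_i/N)=f_i(P)/N$. From $g\cdot(f_2/N)=f_1/N$ we get
$\chi(g)f_2(P)=f_1(P)$. Since $f_2(P)>0$, we conclude that $\chi(g)=g(P)$.
\end{proof}

\begin{property}[all Bayesian probabilities]\label{pr:limits}
A real Bayesian probability on $E$ which is not $\{0,1\}$-valued is a pointwise
limit of extensions $\overline Q$, with $Q$ real and strictly positive on $B$.
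\end{property}
The proof is given in appendix~\ref{app:limits}.

\subsection{Main theorem}\label{sec:main}
\begin{proof}[Proof of theorem~\ref{th:main}]
Part (a) is property~\ref{pr:algebra}. Parts (b) and (c) are
properties~\ref{pr:existence} and~\ref{pr:unique}, the rational function of $z$
being $m(z)$. One inclusion of (d) is property~\ref{pr:limits}. For the other, note
that~(\ref{eq:product}) passes to pointwise limits. It also holds whenever
$P(x)\in\{0,1\}$, by \textbf{Inf}. For (e), start from the relation of
property~\ref{pr:initial}. For distinct atoms $i,j$ of $B$, the event $[i+j]i$ says
that $i$ precedes $j$. These events generate $C$, and $\overline P$ is given on $C$
by~(\ref{eq:ordering}).
\end{proof}

Strict positivity cannot be omitted from (c), in any extension which satisfies (b).
Indeed, let $P$ be real, and let $\emptyset\ne y\subsetneq x$ be events of $B$ with
$P(x)=0$. Take a strictly positive $Q$ on $B$, and Bayesian extensions of
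$(1-\varepsilon)P+\varepsilon Q$. A cluster point of these extensions as
$\varepsilon\to0$ is a Bayesian extension of $P$. It gives $[x]y$ the value
$Q(y\mid x)$, which can be any number in $(0,1)$.

Without countability, we obtain symmetry and existence, but not uniqueness.

\begin{corollary}[general case]\label{cor:general}
Every Boolean algebra $B$ with more than four elements embeds in a symmetric
Bayesian algebra on which every real probability on $B$ has a Bayesian extension.
\end{corollary}
\begin{proof}
Let $(B_i)$ be the directed family of the finite subalgebras of $B$ with more than
four elements. Let $E_i$ be given by theorem~\ref{th:main} for $B_i$. Let $U$ be an
ultrafilter on the indices which contains all the sets $\{j:B_j\supset B_i\}$. The
axioms are first-order, so the ultraproduct $\prod_iE_i/U$ is a symmetric Bayesian
algebra. It contains $B$, since each $x\in B$ lies in $B_i$ for $U$-almost all $i$.
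Given $P$, let $P_i$ be a Bayesian extension to $E_i$ of its restriction to $B_i$.
Then $(z_i)\mapsto\lim_UP_i(z_i)$ is a Bayesian extension of $P$.
\end{proof}

\section{Deterministic Bayesian Logic with symmetric independence}\label{sec:logic}
In this section, $E$ is an arbitrary Bayesian algebra, and
$x^\perp=\{y:[x]y=y\}$. This set is a subalgebra, by \textbf{Bool}. The axioms give
$[\Omega]y=[\emptyset]y=y$, and $[x]y=[x](x\cap y)$ for $x\ne\emptyset$. The maps
$T_x$ of lemma~\ref{lem:name} extend to all of $E$, as follows.

\begin{property}[transposition]\label{pr:transposition}
For proper $x$, put
\[
T_xy=(x\cap[\cpl x]y)\cup(\cpl x\cap[x]y)\,.
\]
Then $T_x$ is a Boolean automorphism of order two. It exchanges $x$ and $\cpl x$,
and its set of fixed points is $x^\perp$.
\end{property}
\begin{proof}
$T_x$ is a Boolean morphism by \textbf{Bool}, and $T_xx=\cpl x$ by \textbf{Def}.
Using \textbf{Ind}, we get $[x]T_xy=[\cpl x]y$ and $[\cpl x]T_xy=[x]y$. Hence
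$T_xT_xy=y$, by \textbf{Inf}. If $[x]y=y$, then $[\cpl x]y=y$, so $T_xy=y$. If
$T_xy=y$, then $y$ and $[x]y$ agree on $\cpl x$. They agree on $x$ by \textbf{Inf}.
\end{proof}

\subsection{The symmetry axiom}\label{sec:axiom}
In~\cite{damb04}, a sequent is read as follows: if all its premises have the value
$\Omega$, so does one of its conclusions. Under this reading, axioms b1 to b4 of
that paper follow from \textbf{Def}, \textbf{Bool} and \textbf{Inf}, and axiom b5
is \textbf{Sym}. Apply corollary~\ref{cor:general} to the free Boolean algebra on
the atomic propositions, adding atomic propositions if there are fewer than two.

\begin{corollary}
DBL with axiom b5 is consistent, and is conservative over classical propositional
logic. Every real probability on the classical propositions extends to all its
propositions in accordance with~(\ref{eq:product}).
\end{corollary}

These conclusions are stated in~\cite{damb04}. The argument for b5, in section 5.3
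of that paper, starts from the logic without symmetry. It identifies the
propositions which have the same value under all strictly positive multiplicative
probabilities, and it transports the connectives to the quotient. The following
property shows that this identification is not compatible with conjunction: it
identifies $s$ with $t$, but not $s\cap s$ with $s\cap t$.

\begin{property}[equiprobable events]\label{pr:twins}
A Bayesian algebra with more than four elements contains disjoint nonempty events
$s,t$ such that $P(s)=P(t)$ for all strictly positive Bayesian $P$.
\end{property}
\begin{proof}
Write $\Omega=a+b+c$ with $a,b,c$ nonempty, and put $s=T_aT_bT_ca$ and
$t=T_aT_cT_ba$. These are disjoint nonempty subevents of $a$. For $v\subset\cpl x$,
we have $T_xv=x\cap[\cpl x]v$ and $[\cpl x]v\in x^\perp$. Hence
$P(T_xv)=P(v)P(x)/P(\cpl x)$, and $P(s)=P(t)$.
\end{proof}

The same events show that the distinguished role of $B$ in theorem~\ref{th:main}(c)
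is unavoidable. Put $y=[a]s$ and $y'=s+(\cpl a\cap[a]t)$. Under a strictly positive
Bayesian $P$, the pairs $(a,y)$ and $(a,y')$ have the same joint distribution.
However, $y\cap[a]y=y$, whereas $y'\cap[a]y'=s\subsetneq y$. So the probability of
a compound cannot be a function of the joint distribution of its constituents, when
these range over the whole Bayesian algebra.

\subsection{Conditioning}
\begin{theorem}[Conditioning]\label{th:conditioning}
Let $E$ be a symmetric Bayesian algebra.
\begin{enumerate}[(a)]
\item For every $z\ne\emptyset$, the subevents of $z$ form a Bayesian algebra under
the operator $[x]_zy=[[z]x]y$.
\item Every Bayesian probability $P$ on $E$ satisfies~(\ref{eq:context}). In
particular, if $P(z)>0$, then $P(\,\cdot\mid z)$ is Bayesian for $[\;]_z$.
\end{enumerate}
Conversely, a Bayesian algebra is symmetric if it carries a strictly positive
Bayesian probability which satisfies~(\ref{eq:context}) for all $x,y,z$.
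\end{theorem}
\begin{proof}
Put $u=[z]x$. Then $u\in z^\perp$, so $[u]z=z$ by symmetry. Therefore
\[
z\cap[u]y=[u](z\cap y)\,,\qquad u\cap z=x\cap z\,.
\]

(a) Let $x,y\subset z$. The mapping $[u]$ restricts to a Boolean endomorphism of
the algebra of subevents of $z$. If $x\ne\emptyset$, then $u\ne\emptyset$ and
$[u]x=[u](u\cap z)=z$, which gives \textbf{Def}. Next,
$x\cap[u]y=z\cap u\cap[u]y=x\cap y$. Finally $[z](z\setminus x)=\cpl u$, so
\textbf{Ind} is inherited from $E$.

(b) Let $x,y$ be arbitrary, with $P(x\cap z)>0$. By~(\ref{eq:product}),
\[
P(z\cap[u]y)\,P(u)=P(u\cap z\cap y)=P(x\cap y\cap z)\,,\qquad
P(u)P(z)=P(x\cap z)\,.
\]
Dividing the first equation by the second gives~(\ref{eq:context}).

For the converse, let $[z]x=x$. We may assume that $x$ and $z$ are proper, the
other cases being trivial. Then $P(x\cap z)=P(x)P(z)>0$. Taking $y=z$
in~(\ref{eq:context}) gives $P([x]z\mid z)=1$, so $z\subset[x]z$. Moreover
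$P([x]z)=P(z\mid x)=P(z)$. By strict positivity, $[x]z=z$.
\end{proof}

Successive pieces of evidence are handled by taking for $z$ their intersection.
Thus one operator defines, for each state of evidence, a conditional which
satisfies the thesis in that state.

\subsection{Measurable spaces}
The next result uses no probability at all.

\begin{theorem}[Countable unions]\label{th:sigma}
A symmetric Bayesian algebra with more than four elements contains a countable
family which has no supremum. In particular, no $\sigma$-algebra of sets and no
measure algebra with more than four elements carries a symmetric Bayesian operator.
\end{theorem}
\begin{proof}
Choose $\emptyset\ne w\subsetneq c\ne\Omega$. Put $a=T_cw$ and
$b=T_c(c\setminus w)$. Then $\Omega=a+b+c$, the three events are nonempty, and
$[c]w=w+a$.

Let $\Gamma$ be the group generated by the involutions $T_a$ and $T_b$. It is
countable. The map $T_a$ sends $b+c$ onto $a$, and $T_b$ sends $a+c$ onto $b$.
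Hence every nonempty alternating product of $T_a$ and $T_b$ sends $c$ into $a+b$.

Suppose that the family $\{gw:g\in\Gamma\}$ has a supremum $u$. The event $w+a+b$
is an upper bound of this family, so $u\cap c=w$. The automorphisms $T_a$ and $T_b$
permute the family, so they fix $u$. By property~\ref{pr:transposition},
$u\in a^\perp\cap b^\perp$. By symmetry, $a$ and $b$ belong to the subalgebra
$u^\perp$, and so does $c$. By symmetry again,
\[
u=[c]u=[c](u\cap c)=[c]w=w+a\,.
\]
But $u$ contains $T_bw$, which is a nonempty subevent of $b$. This is a
contradiction.
\end{proof}

Van Fraassen~\cite{vf24} has argued that algebras of conditional propositions
should be expected to be incomplete. DBL with axiom b5 is a logic for which this is
a theorem. It has models which extend every classical probability, but none of its
Bayesian algebras with more than four elements is $\sigma$-complete.
Theorem~\ref{th:sigma} says nothing against measurable extensions without symmetry.

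\section{Conclusion}\label{sec:conclusion}
Over a finite or countable Boolean algebra with more than four elements, the logical
relations between nested conditionals can be fixed in advance so that the product
rule determines the extension of every strictly positive probability. The other
real Bayesian probabilities are then limits of these extensions, or are
$\{0,1\}$-valued. Over a finite algebra, this can be done while keeping the
standard algebra and probabilities of first-degree conditionals.

The same construction makes logical independence symmetric. This establishes the
consistency of the original Deterministic Bayesian Logic, and yields a form of
Stalnaker's thesis which is stable under conditioning on any event of positive
probability. Beyond four elements, symmetry excludes closure under countable unions.

Two questions remain. We do not know whether the unique extension property can be
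obtained over every uncountable Boolean algebra. Also, our operator comes from an
enumeration of tasks, and it would be interesting to know whether finitely many
relations over a finite base can already force uniqueness.

\begin{thebibliography}{99}\small
\bibitem{bacon} A. Bacon, Stalnaker's thesis in context, \emph{Review of Symbolic
Logic} 8 (2015), 131--163.
\bibitem{damb04} F. Dambreville, Deterministic Bayesian Logic, arXiv:cs/0411097.
\bibitem{damb07} F. Dambreville, Deterministic modal Bayesian Logic: derive the
Bayesian inference within the modal logic T, arXiv:math/0701801.
\bibitem{damb11} F. Dambreville, Extension of Boolean algebra by a Bayesian
operator; application to the definition of a Deterministic Bayesian Logic,
arXiv:1109.6402.
\bibitem{fitelson} B. Fitelson, The strongest possible Lewisian triviality result,
\emph{Thought} 4 (2015), 69--74.
\bibitem{fgh} T. Flaminio, L. Godo and H. Hosni, Boolean algebras of conditionals,
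probability and logic, \emph{Artificial Intelligence} 286 (2020), 103347.
\bibitem{gms} D. Geiger, C. Meek and B. Sturmfels, On the toric algebra of
graphical models, \emph{Annals of Statistics} 34 (2006), 1463--1492.
\bibitem{gn} I. R. Goodman and H. T. Nguyen, A theory of conditional information
for probabilistic inference in intelligent systems: II. Product space approach,
\emph{Information Sciences} 76 (1994), 13--42.
\bibitem{hall} N. Hall, Back in the CCCP, in E. Eells and B. Skyrms (eds.),
\emph{Probability and Conditionals}, Cambridge University Press, 1994.
\bibitem{hodges} W. Hodges, \emph{Building Models by Games}, Cambridge University
Press, 1985.
\bibitem{lewis} D. Lewis, Probabilities of conditionals and conditional
probabilities, \emph{Philosophical Review} 85 (1976), 297--315.
\bibitem{mcgee} V. McGee, Conditional probabilities and compounds of conditionals,
\emph{Philosophical Review} 98 (1989), 485--541.
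\bibitem{stalnaker} R. Stalnaker, Probability and conditionals, \emph{Philosophy of
Science} 37 (1970), 64--80.
\bibitem{vf76} B. C. van Fraassen, Probabilities of conditionals, in W. Harper and
C. Hooker (eds.), \emph{Foundations of Probability Theory, Statistical Inference,
and Statistical Theories of Science}, vol. I, Reidel, 1976.
\bibitem{vf24} B. C. van Fraassen, Probabilities of conditionals: three easy
pieces, PhilSci Archive 24020, 2024.
\bibitem{neumann} J. von Neumann, Various techniques used in connection with random
digits, \emph{National Bureau of Standards Applied Mathematics Series} 12 (1951),
36--38.
\end{thebibliography}

\appendix
\small
\section{Proof of property~\ref{pr:initial}}\label{app:initial}
Formula~(\ref{eq:ordering}) describes successive draws without replacement, each
remaining atom being drawn proportionally to $p$. We use one fact, which follows by
induction on the number of atoms, conditioning on the first draw. For a nonempty
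$x\in B$ and an atom $i\subset x$, the event that $i$ is the first atom from $x$
has mass $p(i)/p(x)$.

For proper $x\in B$, the \emph{$x$-pair} of an ordering is $(i,j)$, where $i$ is
its first atom from $x$ and $j$ is its first atom from $\cpl x$. Let
$A_x=A_{\cpl x}$ be the subalgebra of the events of $C$ which depend only on the
$x$-pair. We check three facts.

\emph{The elements of $A_x$ are $m$-independent of $x$.} The orderings which have
$x$-pair $(i,j)$ and begin in $x$ have total mass $p(i)p(j)/p(\cpl x)$. Those which
have this $x$-pair and begin in $\cpl x$ have total mass $p(j)p(i)/p(x)$.
So~(\ref{eq:odds}) holds.

\emph{$A_x$ contains no proper event of $B$.} Let $i\subset x$ and
$j\subset\cpl x$ be atoms. Orderings beginning with $(i,j)$ and with $(j,i)$ have
the same $x$-pair. So an event of $A_x\cap B$ contains $i$ if and only if it
contains $j$. As this holds for all such $i,j$, the event is $\emptyset$ or
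$\Omega$.

\emph{If $x'\in B$ is proper and $x'\notin\{x,\cpl x\}$, then
$A_x\cap A_{x'}=\{\emptyset,\Omega\}$.} Replacing $x$ by $\cpl x$ if necessary, we
may assume that $x$ meets both $x'$ and $\cpl x'$. Let $u\in A_x\cap A_{x'}$, and
let $f$ be its indicator, as a function of the $x$-pair. Take atoms
$i\subset x\cap x'$ and $i'\subset x\setminus x'$. All the orderings which begin
with $(i,i')$ or $(i',i)$ have the same $x'$-pair. Among them occur all the
$x$-pairs $(i,j)$ and $(i',j')$. Hence $f(i,j)=f(i',j')$ for all such $i,i'$ and
all atoms $j,j'\subset\cpl x$. So $f$ is constant.

Now start from the least partial independence, and apply lemma~\ref{lem:adjoin} to
$(x,A_x)$, once for each pair $\{x,\cpl x\}$ of proper events of $B$. By the last
two facts, $x$ and the proper elements of $A_x$ are still fresh when their turn
comes. The event ``$y$ given $x$'' belongs to $A_x$, and its trace on $x$ is
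$x\cap y$. It is therefore $[x]y$. \qed

\section{Proof of property~\ref{pr:limits}}\label{app:limits}
We use the description of the closure of a toric model~\cite[Theorem 3.2]{gms}, in
the following form.
\begin{quote}
Let $\Lambda\subset\mathbb{N}^n$ be a finite set of exponents, all of the same
positive degree. Let $(w_\alpha)_{\alpha\in\Lambda}$ be non-negative reals, not all
zero. Assume that $\prod_kw_{\alpha_k}=\prod_kw_{\beta_k}$ for any two finite lists
in $\Lambda$ with $\sum_k\alpha_k=\sum_k\beta_k$. Then $(w_\alpha)$ is a limit of
vectors $(q^\alpha)_{\alpha\in\Lambda}$ with $q\in(0,\infty)^n$.
\end{quote}
In~\cite{gms}, the vector $w$ is normalized and $q$ is non-negative. The form above
follows by homogeneity and by a small perturbation of $q$.

Let $P$ be a real Bayesian probability on $E$ which is not $\{0,1\}$-valued. Write
$P=\chi\circ m$, by lemma~\ref{lem:main}. It suffices to approximate $P$ on any
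partition $\Omega=z_1+\dots+z_r$ into nonempty events of $E$.

Put the masses $m(z_j)$ over a common denominator. There is a finite subalgebra of
$B$, with atoms $a_1,\dots,a_n$ and $p_i=p(a_i)$, such that
\[
m(z_j)=\frac{f_j}{f}\,,\qquad f_j=\sum_\alpha c_{j,\alpha}\,p^\alpha\,,\qquad
f=f_1+\dots+f_r\,,
\]
where the $c_{j,\alpha}$ are non-negative integers. Multiplying monomials by powers
of $p_1+\dots+p_n=1$, we may assume that they all have the same positive degree.
Let $\Lambda$ be the set of exponents which occur in $f$.

For $\alpha\in\Lambda$, we have $p^\alpha/f\in I$. Put
$w_\alpha=\chi(p^\alpha/f)\ge0$. The additivity of $\chi$ gives
$P(z_j)=\sum_\alpha c_{j,\alpha}w_\alpha$, so the $w_\alpha$ are not all zero. Two
lists in $\Lambda$ with the same sum have the same length. The multiplicativity of
$\chi$ therefore gives the required binomial relations.

Hence there is a sequence of vectors $q\in(0,\infty)^n$ along which
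$q^\alpha\to w_\alpha$ for all $\alpha\in\Lambda$. Along this sequence,
$f_j(q)\to P(z_j)$ and $f(q)\to1$. For each $q$, define a strictly positive
probability on $B$ by
\[
Q(x)=\sum_{i=1}^n\frac{q_i}{q_1+\dots+q_n}\,Q_0(x\mid a_i)\,.
\]
By homogeneity, $\overline Q(z_j)=f_j(q)/f(q)$, which tends to $P(z_j)$. \qed

\end{document}
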